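# Inductive Bias Behind a Causal Mask: Sample Complexity Exponents of Infinitely Wide Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian process limit, permutation symmetry forces an unmasked transformer to use $\Omega(L^k)$ samples for any target in the irreducible representation $(L-k,k)$, where $L$ is the context length. We determine how much of this law survives a causal mask. We study the infinite-width kernel of a fixed number $D$ of softmax blocks with residual connections, layer normalization, random positional encodings and a smooth non-polynomial activation. Tokens are uniform and binary, and the noise level is fixed. For $D\ge2$ and fixed $k\ge1$, the easiest target in $(L-k,k)$ takes $L^{\min(k,2)}$ samples, up to logarithmic factors. The law is therefore attained for $k\le2$ and false for every $k\ge3$. We also find a law to replace it. Up to logarithmic factors, the sample complexity of a bounded-degree parity is the squared cost of the cheapest tree of height at most $D$ that gathers its positions at the output. For a degree-$k$ parity whose positions lie on distinct polynomial scales below $L$, every added block lowers the exponent until $D=k$.

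## 1 Introduction

Lavie, Gur-Ari and Ringel (2024), henceforth LGR, explain the inductive bias of infinitely wide transformers through the symmetric group. The prior is invariant under permutations of the $L$ context positions, so kernel eigenvalues are degenerate within each irreducible representation (irrep). The trace is bounded, and the irrep $(L-k,k)$ has dimension of order $L^k$. This yields a hierarchy of sample complexity lower bounds $L,L^2,L^3,\dots$. LGR analyze one block and point to deeper networks as an application of the same method.

Deep next-token predictors, however, use a causal mask. The mask is invisible in a single block read at the last position, but from the second block on it breaks the symmetry. One might expect the hierarchy to persist, since the output position still spreads its attention over the whole context. We show that only its first two steps persist.

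Our results concern the Gaussian process (GP) model of Section 2.1: fixed depth $D$, a smooth non-polynomial activation, uniform binary tokens and fixed noise. The degree or level $k$ is fixed as $L$ grows, and bounds match up to powers of $\log L$.

- **The exact reach of the symmetry law.** For $D\ge2$ and $k\geq 1$, the easiest target in $(L-k,k)$ takes $L^{\min(k,2)}$ samples. In particular, $\prod_{i\le k}(x_{2i-1}-x_{2i})$ is learned from $O(L^2)$ samples with the mask and needs $\Omega(L^k)$ without it. The $L^k$ bound does survive, up to logarithms, for targets that ignore an initial constant fraction of the context.
- **A law for every parity.** We give a combinatorial formula for the sample complexity exponent of each parity of bounded degree, at each depth.
- **A depth hierarchy.** For a degree-$k$ parity with positions on distinct polynomial scales below $L$, depths $1,\dots,k$ all have different exponents. Further blocks do not change the exponent.

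## 2 Methods

### 2.1 Model

#### 2.1.1 Network architecture

An input is $x\in\{\pm1\}^{L+1}$. Positions $1,\dots,L$ form the context, and the output is read at $\star=L+1$. We take the softmax block of LGR, add a causal mask, residual connections and layer normalization, and stack $D$ copies. Every position, including $\star$, has an independent random positional encoding.

As the head dimension and the number of heads tend to infinity, the covariances follow the recursion of Hron et al. (2020), with layer normalization as in Yang (2019). We take this recursion as the definition of the model and write it with feature vectors in Hilbert spaces. After $\ell$ blocks, the covariance between position $a$ on input $x$ and position $b$ on input $y$ is $\langle z_a^\ell(x),z_b^\ell(y)\rangle$.

For orthonormal vectors $e_0,e_1,p_1,\dots,p_{L+1}$, the embedding is

$$
z^0_b=\tfrac12e_0+\tfrac12x_be_1+\tfrac1{\sqrt2}p_b. \tag{1}
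$$

A *Gaussian field* on a Hilbert space is a linear family of centered Gaussians with $\mathbb E[G(v)G(v')]=\langle v,v'\rangle$. Given $z=z^{\ell-1}$ with values in $\mathcal H$, let $G$ be a Gaussian field on $\mathcal H\otimes\mathcal H$. Block $\ell$ computes

$$
\begin{aligned}
w_{ba}&=\frac{e^{G(z_b\otimes z_a)}}{\sum_{a'\le b}e^{G(z_b\otimes z_{a'})}}\quad(a\le b),
& o_b&=\sum_{a\le b}w_{ba}z_a\in L^2(G;\mathcal H),\\
\nu_b&=(1+\|o_b\|^2)^{-1/2},
& u_b^\ell&=\nu_b\,(z_b\oplus o_b),\\
\kappa&=(1+\mathbb E\phi(\xi)^2)^{-1/2},
& z_b^\ell&=\kappa\,\big(u_b^\ell\oplus\phi(G'(u_b^\ell))\big).
\end{aligned} \tag{2}
$$

Here $\xi\sim\mathcal N(0,1)$, $G'$ is a new Gaussian field, and $\phi(G'(u))$ is regarded as a vector in $L^2(G')$. Direct sums are residual connections, and the factors $\nu_b,\kappa$ are layer normalizations. All $z_b^\ell$ and $u_b^\ell$ are unit vectors. The kernel is

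$$
K(x,y)=\langle z^D_\star(x),z^D_\star(y)\rangle .
$$

We assume that $\phi$ is smooth and not a polynomial, and that it and each of its derivatives grow at most polynomially. GELU, erf and tanh qualify.

#### 2.1.2 Task, data and predictor

Training inputs $x^1,\dots,x^N$ are independent and uniform, with labels $g(x^\mu)$. The uniform distribution is the member $p=q=1/2$ of the hidden Markov family of LGR. The predictor is the exact GP posterior mean with noise parameter $\sigma^2>0$:

$$
\hat f=\langle\hat v,z^D_\star(\cdot)\rangle,\qquad
\hat v=\arg\min_v\sum_{\mu}\big(\langle v,z^D_\star(x^\mu)\rangle-g(x^\mu)\big)^2+\sigma^2\|v\|^2. \tag{3}
$$

Write $\|\cdot\|_2$ for the $L^2$ norm over uniform inputs. For $g\neq0$, the *sample complexity* $N_\varepsilon(g)$ is the least $N$ with $\mathbb E\|\hat f-g\|_2^2\le\varepsilon\|g\|_2^2$.

Throughout, $k,D,\phi,\sigma$ and $\varepsilon\in(0,1)$ are fixed, and $L$ is sufficiently large in terms of them. Constants $C$ may depend on these parameters and may change from line to line. They never depend on $L$ or on the positions involved.

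### 2.2 Theory

#### 2.2.1 Symmetry without the mask

Let $S_L$ permute the context positions. A target has *level $k$* if it lies in the isotypic component of $(L-k,k)$. An example is the Specht polynomial

$$
g_k(x)=\prod_{i=1}^k(x_{2i-1}-x_{2i}). \tag{4}
$$

Write $\chi_S(x)=\prod_{a\in S}x_a$. By LGR's decomposition theorem, multilinear polynomials of degree less than $k$ in the context tokens contain no copy of $(L-k,k)$. Hence **every monomial of a level-$k$ target contains at least $k$ context positions**.

If the mask is removed from (2), the kernel is $S_L$-invariant at every depth, and every level-$k$ target satisfies

$$
N_\varepsilon(g)\ge(1-\varepsilon)\dim_k,\qquad \dim_k=\tbinom Lk-\tbinom L{k-1}=\Theta(L^k). \tag{5}
$$

This is the law of LGR, in the finite-sample form given by a dimension argument (cf. Hsu, 2021). Indeed, $\hat f$ lies in the span of the functions $K(\cdot,x^\mu)$. The expected orthogonal projector onto that span commutes with $S_L$ and has trace at most $N$. Its eigenvalues at level $k$ are therefore at most $N/\dim_k$, which gives (5).

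#### 2.2.2 Trees with the mask

Under the mask, position $b$ gives a weight of about $1/b$ to each earlier position. Fetching one piece of information to $b$ thus costs a factor $b$ in the norm of the readout. Keeping information already at $b$ costs a constant, and so does multiplying several pieces in the MLP. Early positions are cheap places to compute, and the following definition does the accounting.

**Definition 1 (Gathering cost).** For a finite nonempty set $T$ of positions, let $c_0(T)=1$ if $|T|=1$, and $c_0(T)=\infty$ otherwise. For $\ell\ge1$, let

$$
c_\ell(T)=\min_{\mathcal P}\ (\max T)^{|\mathcal P|-1}\prod_{U\in\mathcal P}c_{\ell-1}(U), \tag{6}
$$

where $\mathcal P$ ranges over all partitions of $T$, including $\{T\}$.

Equivalently, $c_\ell(T)$ is the minimum cost of a rooted tree with leaf set $T$ and height at most $\ell$. A node with $j$ children and largest descendant leaf $b$ contributes the factor $b^{j-1}$.

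**Theorem 2 (Parities).** In the model of Section 2.1, for every $D\ge1$ and every $S\subseteq\{1,\dots,L+1\}$ with $|S|\le k$,

$$
\frac{c_D(S\cup\{\star\})^2}{C(\log L)^C}\ \le\ N_\varepsilon(\chi_S)\ \le\ C\,c_D(S\cup\{\star\})^2 .
$$

The expected squared error is at most $\varepsilon$ for every $N$ above the upper bound.

The lower bound is proved in Appendix B. It bounds the mixed derivatives of the entire feature map, and so covers every way of combining heads and positions. The upper bound is proved in Appendix C by building a readout that executes the optimal tree.

### 2.3 Example: Three Tokens and the Role of Depth

Let $S=\{n_1<n_2<n_3\}$ lie in the context. Theorem 2 gives the following orders, up to logarithms.

| Depth | Gathering cost | Samples for $S=\{1,2,3\}$ | Samples for $S\approx\{1,L^{1/4},L^{1/2}\}$ |
|---|---|---|---|
| $1$ | $L^3$ | $L^6$ | $L^6$ |
| $2$ | $\min(Ln_3^2,\ L^2n_2)$ | $L^2$ | $L^4$ |
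| $\ge3$ | $Ln_2n_3$ | $L^2$ | $L^{7/2}$ |

With one block, the output must fetch all three tokens itself. With two, it can fetch a product formed at an earlier position. With three, the product can be assembled from left to right. This pattern holds in every degree.

**Proposition 3 (Depth).** Let $T=\{n_1<\dots<n_k<n_{k+1}=\star\}$.

1. For all $D$, $c_D(T)\ge n_2n_3\cdots n_{k+1}$, with equality if $D\ge k$.
2. If $1\le D<k$, then $c_{D+1}(T)\le c_D(T)\cdot\max_{2\le i\le k}(n_i/n_{i+1})$.

In particular, suppose $n_i=L^{\alpha_i+o(1)}$ with $\alpha_2<\dots<\alpha_k<1$. Then the sample complexity exponent of $\chi_{\{n_1,\dots,n_k\}}$ strictly decreases with $D$ until $D=k$. From there on it equals $2(1+\alpha_2+\dots+\alpha_k)$. The proof of the proposition is in Appendix A.

## 3 Results for Irreducible Representations

An irrep also contains dense targets, which may be easier than any of their monomials. The next two theorems cover all targets of a given level.

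**Theorem 4 (The hierarchy ends at $L^2$).** In the model of Section 2.1, let $D\ge2$ and $k\ge1$.

1. Every level-$k$ target has $N_\varepsilon(g)\ge L^{\min(k,2)}/\big(C(\log L)^C\big)$.
2. Some level-$k$ target has $N_\varepsilon(g)\le CL^{\min(k,2)}$. For $k\ge2$, one such target is $g_k$ in (4).

Compare this with (5). For $k=1,2$, the bound of LGR remains true under the mask up to logarithms, and its exponent cannot be raised. For $k\ge3$, it fails by a factor of order $L^{k-2}$ or more. The mask only removes connections, yet it lowers the sample complexity of $g_k$ by a power of $L$ that is unbounded in $k$.

The failure requires access to early positions.

**Theorem 5 (Late targets).** In the model of Section 2.1, let $D\ge1$, $k\ge2$ and $1\le n\le L$. If a level-$k$ target $g$ does not depend on $x_1,\dots,x_{n-1}$, then

$$
N_\varepsilon(g)\ge\frac{L^2\,n^{k-2}}{C(\log L)^C}.
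$$

For $n$ proportional to $L$, this recovers the $L^k$ law up to logarithms, although the kernel need not be permutation invariant.

Theorem 5 and the first part of Theorem 4 are proved in Appendix B. The second part of Theorem 4 is proved in Appendix C for $k\ge2$ and in Appendix D for $k=1$.

## 4 Discussion

Without a mask, two targets related by a permutation of the context are equally learnable. With a mask and at least two blocks, the parity of the first $k$ context tokens takes about $L^2$ samples, while the parity of the last $k$ takes about $L^{2k}$. The irrep therefore says little about the difficulty of a sparse target. What matters is where its tokens lie and how many blocks are available to combine them.

The lower bounds do not use orthogonality between positional encodings. They hold for any unit vectors $p_b$ orthogonal to $e_0$ and $e_1$, including the case where all of them coincide. The upper bounds use orthogonality to address individual positions.

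Our statements concern the infinite-width kernel, a fixed logit scale and fixed $\sigma>0$. We do not determine the powers of $\log L$, and we do not claim that Theorem 5 is tight for intermediate $n$. Non-smooth activations, growing depth and finite-width training are not covered.

### 4.1 Related Works

*Spectral bias of transformers.* The irrep viewpoint and the $L^k$ law are due to LGR. Lavie and Ringel (2024) transfer symmetry-based learnability bounds to non-symmetric training sets. Both works use a symmetry of the kernel, which the deep masked model lacks. Davidovich and Ringel (2026) study infinite decoder-only transformers and bound the computational complexity of the tasks they can capture.

*Position bias.* Hahn (2020) bounds the influence of a single token in soft attention. Barbero et al. (2024), Wu et al. (2025) and Chowdhury (2026) show how repeated causal averaging favors early tokens. The one-token case of our derivative bound is an estimate of this kind. We control interactions of every fixed order and convert them into matching sample complexity bounds. To our knowledge, Theorems 2 and 4 are the first such bounds for deep causal attention kernels.

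*Architecture and kernel spectra.* Xiao (2022) and Cagnetta et al. (2023) relate the spectra of deep convolutional kernels to the tree formed by their receptive fields. There the architecture fixes the tree, whereas here the optimal tree depends on the target. Our use of Hermite expansions to multiply features follows Daniely et al. (2016), and the leave-one-out argument is classical (Zhang, 2003).

## Appendix A. Properties of the Gathering Cost

We write $T\cup b$ for $T\cup\{b\}$ and $[b]$ for $\{1,\dots,b\}$. Singletons have cost $1$ at every depth.

**Lemma A.1.**

(a) $c_\ell(T)\le c_{\ell-1}(T)$.

(b) If $T_1,T_2\subseteq[b]$ and $T_1\cap T_2=\{b\}$, then $c_\ell(T_1\cup T_2)\le c_\ell(T_1)c_\ell(T_2)$.

(c) If $b>\max T$, then $c_\ell(T\cup b)\ge b\,c_\ell(T)$.

*Proof.* For (a), use the partition $\{T\}$. Parts (b) and (c) are immediate at $\ell=0$, and we induct on $\ell$.

For (b), take optimal partitions $\mathcal P_1,\mathcal P_2$ and merge their two parts containing $b$. The exponent of $b$ for the resulting partition is $(|\mathcal P_1|-1)+(|\mathcal P_2|-1)$. Apply the induction hypothesis to the merged part.

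For (c), take an optimal partition of $T\cup b$, and let $U$ be the part containing $b$. If $U=\{b\}$, deleting it saves a factor $b$. Otherwise, deleting $b$ from $U$ saves at least a factor $b$ by induction. In both cases, replacing the remaining factors $b$ in (6) by $\max T$ cannot increase the cost. ∎

*Proof of Proposition 3.* Iterating Lemma A.1(c) gives the lower bound in part 1. It is attained by the tree of height $k$ that joins $n_1$ with $n_2$, joins the result with $n_3$, and so on.

For part 2, take an optimal tree of height at most $D$ and suppress its unary nodes. Consider two moves.

- Suppose a node has at least three children. Place two children that do not contain its largest leaf under a new node.
- Suppose the tree is binary and has a subtree $(A,(B_1,B_2))$ whose largest leaf is in $B_2$. Replace this subtree by $((A,B_1),B_2)$.

Each move increases the height by at most one. It replaces one factor $n_j$ in the cost by a factor $n_i$ with $2\le i<j$, which gives the claimed inequality. If neither move applies, the tree is binary and each internal node has its largest leaf as a child. Its height is then $k>D$, a contradiction. ∎

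## Appendix B. Mixed Derivatives and Lower Bounds

Extend (1) and (2), by the same formulas, to $x\in[-1,1]^{L+1}$. The vector $z_b^\ell$ depends only on $x_1,\dots,x_b$. Its norm is at most $C$, because $o_b$ is a convex combination of features and $\phi$ has polynomial growth.

Let $\partial_T=\prod_{j\in T}\partial/\partial x_j$ and $\Lambda_b=1+\log b$. Quantities that depend on Gaussian fields are differentiated in $L^p$ of those fields, for every finite $p$. All factors below have moments of every order, uniformly in $x$. Taylor's formula and Hölder's inequality therefore justify the rules

$$
\partial_T(YY')=\sum_{T_1\sqcup T_2=T}\partial_{T_1}Y\,\partial_{T_2}Y',\qquad
\partial_T\psi(Y)=\sum_{\mathcal P}\psi^{(|\mathcal P|)}(Y)\prod_{U\in\mathcal P}\partial_UY, \tag{7}
$$

where $\mathcal P$ ranges over partitions of $T$.

**Lemma B.1.** For $0\le\ell\le D$ and $T\subseteq[b]$ with $|T|\le k$,

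$$
\sup_x\|\partial_Tz_b^\ell(x)\|\le\frac{C\Lambda_b^C}{c_\ell(T\cup b)} .
$$

*Proof.* Call a scalar or vector quantity $Y(x_1,\dots,x_b)$ *regular* if, for every finite $p$ and uniformly in $x$,

$$
\|Y\|_{L^p}\le C_p,\qquad
\|\partial_TY\|_{L^p}\le\frac{C_p\Lambda_b^C}{c_\ell(T\cup b)}\quad(T\subseteq[b],\ |T|\le k).
$$

By (7), Hölder's inequality and Lemma A.1(b), products and inner products of regular quantities are regular. So is $\psi(Y)$, provided each $\psi^{(j)}(Y)$ has bounded moments.

We induct on $\ell$. The case $\ell=0$ follows from (1). For $\ell\ge1$, write $z=z^{\ell-1}$ and $E_{ba}=e^{G(z_b\otimes z_a)}$. The derivative

$$
\partial_TG(z_b\otimes z_a)=\sum_{T_0\sqcup U=T}G(\partial_{T_0}z_b\otimes\partial_Uz_a)
$$

is Gaussian, with standard deviation at most $\sum\|\partial_{T_0}z_b\|\,\|\partial_Uz_a\|$. Apply (7) and the induction hypothesis, and then Lemma A.1(b) at each of the positions $b$ and $a$. For both $Y=E_{ba}$ and $Y=E_{ba}z_a$ this gives

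$$
\|\partial_TY\|_{L^p}\le C_p\Lambda_b^C
\sum_{\substack{T_0\sqcup U=T\\U\subseteq[a]}}
\frac1{c_{\ell-1}(T_0\cup b)\,c_{\ell-1}(U\cup a)}. \tag{8}
$$

Now average (8) over $a\le b$. The term $U=\emptyset$ is at most $1/c_\ell(T\cup b)$ by Lemma A.1(a). For $U\ne\emptyset$, Lemma A.1(c) gives

$$
\frac1b\sum_{a=\max U}^b\frac1{c_{\ell-1}(U\cup a)}
\le\frac{1+\sum_{a=2}^b1/a}{b\,c_{\ell-1}(U)}
\le\frac{\Lambda_b}{b\,c_{\ell-1}(U)}.
$$

Moreover,

$$
b\;c_{\ell-1}(T_0\cup b)\;c_{\ell-1}(U)\ge c_\ell(T\cup b).
$$

If $b\notin U$, this is (6) for the partition $\{T_0\cup b,U\}$. If $b\in U$, it follows from Lemma A.1(a) and (b). Hence

$$
Z_b=\frac1b\sum_{a\le b}E_{ba}\qquad\text{and}\qquad Y_b=\frac1b\sum_{a\le b}E_{ba}z_a
$$

are regular. By Jensen's inequality, $Z_b\ge\exp\big(\frac1b\sum_aG(z_b\otimes z_a)\big)$, so all negative moments of $Z_b$ are bounded. Thus $o_b=Y_b/Z_b$ is regular. Taking $p=2$, it is also regular as a deterministic vector in $L^2(G;\mathcal H)$.

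The vector $z_b$ is regular by Lemma A.1(a). The closure rules now show in turn that $\|o_b\|^2$, $\nu_b$, $u_b^\ell$, $G'(u_b^\ell)$, $\phi(G'(u_b^\ell))$ and $z_b^\ell$ are regular. ∎

For a function $f=\sum_Sf_S\chi_S$ on the cube, put

$$
\Delta_jf=\tfrac12\big(f|_{x_j=1}-f|_{x_j=-1}\big),\qquad \Delta_S=\prod_{j\in S}\Delta_j .
$$

Parseval's identity gives $\|\Delta_Sf\|_2^2=\sum_{S'\supseteq S}f_{S'}^2$ (O'Donnell, 2014). For any smooth extension of $f$, the difference $\Delta_Sf$ is an average of $\partial_Sf$. Therefore

$$
\sum_{S'\supseteq S}f_{S'}^2\le\sup_x|\partial_Sf(x)|^2. \tag{9}
$$

**Lemma B.2.** Let $\mathcal S$ be a family of sets of size at most $k$. Suppose every monomial of $g$ contains a member of $\mathcal S$. Then

$$
N_\varepsilon(g)\ge\frac1{C(\log L)^C}\Big(\sum_{S\in\mathcal S}c_D(S\cup\star)^{-2}\Big)^{-1}.
$$

*Proof.* Let $P$ be the orthogonal projector onto the monomials that contain a member of $\mathcal S$. By (9) and Lemma B.1,

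$$
\|P\hat f\|_2^2\le C(\log L)^C\,\|\hat v\|^2\sum_{S\in\mathcal S}c_D(S\cup\star)^{-2}.
$$

Comparing the objective (3) with its value at $v=0$ gives $\mathbb E\|\hat v\|^2\le N\|g\|_2^2/\sigma^2$. On the other hand, $Pg=g$. If the expected error is at most $\varepsilon\|g\|_2^2$, the triangle inequality gives $\mathbb E\|P\hat f\|_2^2\ge(1-\sqrt\varepsilon)^2\|g\|_2^2$. Combining the three inequalities proves the claim. ∎

*Proof of the lower bound in Theorem 2.* Take $\mathcal S=\{S\}$. ∎

*Proof of Theorem 5.* Take $\mathcal S$ to be all $k$-subsets $\{n_1<\dots<n_k\}$ of $\{n,\dots,L\}$. There are fewer than $n_2$ choices of $n_1$. By Proposition 3(1),

$$
\sum_{S\in\mathcal S}c_D(S\cup\star)^{-2}
\le\frac1{L^2}\sum_{n_2\le L}\frac{n_2}{n_2^2}\Big(\sum_{m\ge n}\frac1{m^2}\Big)^{k-2}
\le\frac{\Lambda_L}{L^2}\Big(\frac2n\Big)^{k-2}.
$$

Apply Lemma B.2. ∎

*Proof of Theorem 4(1).* For $k\ge2$, use Theorem 5 with $n=1$. For $k=1$, take $\mathcal S$ to be the singletons of the context. The sum in Lemma B.2 is then $L/(L+1)^2$. ∎

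## Appendix C. Executing a Tree in the Kernel

**Lemma C.1.** For any vector $v$ and $r=\langle v,z_\star^D(\cdot)\rangle$,

$$
\mathbb E\|\hat f-g\|_2^2\le(1+\sigma^{-2})^2\Big(\|r-g\|_2^2+\frac{\sigma^2\|v\|^2}{N+1}\Big).
$$

*Proof.* Draw $N+1$ examples with label vector $y$ and kernel matrix $\mathbf K$, and put $A=(\mathbf K+\sigma^2I)^{-1}$. At example $i$, the residual of the full fit is $\sigma^2(Ay)_i$. The residual of the fit that omits this example is $(Ay)_i/A_{ii}$.

Since $\mathbf K_{ii}=1$, we have $A_{ii}\ge1/(1+\sigma^2)$. Each leave-one-out residual is therefore at most $1+\sigma^{-2}$ times the full residual in absolute value. The sum of the squared full residuals is at most the objective (3) at $v$. Take expectations and divide by $N+1$. ∎

It remains to approximate $\chi_S$ by a readout of small norm. Attention and normalization multiply each signal by input-dependent factors, and we first show that these are nearly constant. For $a\le b$, define in any block

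$$
F_{ba}=b\,\mathbb E_Gw_{ba}.
$$

In the first block, also define

$$
m_b=\sum_{a'\le b}w_{ba'}x_{a'},\qquad F'_{ba}=b\,\mathbb E_G\big[w_{ba}(1-x_am_b)\big].
$$

**Lemma C.2.** On the cube, $\nu_b$ and $F_{ba}$ take values in $[1/C,C]$, and

$$
\operatorname{Var}_x\nu_b\le Cb^{-2/3},\qquad \operatorname{Var}_xF_{ba}\le Ca^{-2/3}.
$$

For $b\ge2$, we have $0\le F'_{ba}\le C$, $\mathbb E_xF'_{ba}\ge1/C$ and $\operatorname{Var}_xF'_{ba}\le C/b$.

*Proof.* On the cube the query $z_b$ is a unit vector. The logits in row $b$ thus have the joint law of $(\tilde G(z_{a'}))_{a'\le b}$, where $\tilde G$ is a Gaussian field on $\mathcal H$. With $\tilde Z=\frac1b\sum_{a'\le b}e^{\tilde G(z_{a'})}$, we may replace

$$
b\,w_{ba}\quad\text{by}\quad e^{\tilde G(z_a)}/\tilde Z. \tag{10}
$$

We use (10) to extend $F_{ba}$ and $F'_{ba}$ to the solid cube.

*Sizes.* Since $\|o_b\|\le1$, we have $\nu_b\in[2^{-1/2},1]$. Jensen's inequality gives $\tilde Z\ge e^{\tilde G(\bar z)}$, where $\bar z$ is the average of the keys. Hence $F_{ba}\le e^{\|z_a-\bar z\|^2/2}\le e^2$ and $0\le F'_{ba}\le2e^2$.

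Also $\mathbb E\log\tilde Z\le\log\mathbb E\tilde Z=1/2$. Another use of Jensen's inequality gives $F_{ba}\ge e^{-1/2}$ and $b^2\,\mathbb E_G[w_{ba}w_{ba'}]\ge e^{-1}$. Therefore

$$
F'_{ba}=2b\sum_{a'\le b:\,x_{a'}\ne x_a}\mathbb E_G[w_{ba}w_{ba'}]
\ge\frac2{eb}\,\#\{a'\le b:x_{a'}\ne x_a\},
$$

and the right side has mean at least $1/(2e)$ for $b\ge2$.

*Variances.* The Gram matrix of the features of one input is unchanged by $x\mapsto-x$. This holds for (1), and each Gram matrix determines the next. All three functions are therefore even. An even function $R$ has no degree-one terms, so for any chosen index $a$, (9) gives

$$
\operatorname{Var}_xR\le\sum_{j\ne a}\sup_x|\partial_jR|^2. \tag{11}
$$

None of the three functions depends on positions beyond $b$.

For $\nu_b$, exclude the index $b$. Regularity of $\nu_b$, shown in the proof of Lemma B.1, gives $|\partial_j\nu_b|\le C\Lambda_b^C/b$ for $j<b$.

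For $F_{ba}$, exclude $a$. Differentiating (10) and using Hölder's inequality and Lemma B.1 gives, for $j\ne a$,

$$
|\partial_jF_{ba}|\le C\Big(\|\partial_jz_a\|+\frac1b\sum_{a'\le b}\|\partial_jz_{a'}\|\Big)
\le \mathbf 1_{j<a}\frac{C\Lambda_a^C}a+\frac{C\Lambda_b^C}b .
$$

For $F'_{ba}$, again exclude $a$. In the first block, $x_j$ enters only one summand of $\tilde Z$ and one summand of the numerator of $m_b$. Hence $|\partial_jF'_{ba}|\le C/b$ for $j\ne a$.

Substitute these estimates into (11), and use $\Lambda_b^C/b\le C'b^{-2/3}$. ∎

Fix a large integer $b_0\le L+1$, to be chosen in terms of $\varepsilon$. Until that choice is made, constants $C$ do not depend on $b_0$.

Call a function $R(x)$ a *gain* if

$$
0\le R\le C,\qquad \mathbb E_xR\ge1/C,\qquad \operatorname{Var}_xR\le Cb_0^{-2/3}.
$$

For two gains, $\|R_1R_2-\mathbb ER_1\,\mathbb ER_2\|_2\le Cb_0^{-1/3}$. A product of boundedly many gains is therefore a gain once $b_0$ exceeds a constant.

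A function $f$ is *readable at $b$ at price $B$* in a layer $z$ if some $v$ with $\|v\|\le B$ satisfies $\langle v,z_b(x)\rangle=f(x)R(x)$ for a gain $R$. It is *tagged at $b$* if, in addition, $\langle v,z_a(x)\rangle=0$ for all $x$ and all $a\ne b$.

**Lemma C.3.** Let $b\ge b_0$.

1. *Keep.* A function readable at $b$ in $z^{\ell-1}$ is readable at $b$ in $u^\ell$ at the same price.
2. *Fetch.* If $b_0\le a<b$ and $f$ is tagged at $a$ in $z^{\ell-1}$ at price $B$, then $f$ is readable at $b$ in $u^\ell$ at price $bB$.
3. *Fetch a token.* For any $a<b$, the token $x_a$ is readable at $b$ in $u^1$ at price $Cb$.
4. *Multiply.* If $f_1,\dots,f_j$, with $0\le j\le k+1$, are readable at $b$ in $u^\ell$ at prices $B_i$, then $\prod_if_i$ is tagged at $b$ in $z^\ell$ at price $C\prod_iB_i$.

*Proof.* For part 1, use $v\oplus0$. This multiplies the value read by the gain $\nu_b$.

For part 2, use $0\oplus bv$, regarding $v$ as a constant random vector. Because $v$ reads zero at every position except $a$,

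$$
\langle0\oplus bv,u_b^\ell\rangle=\nu_bF_{ba}\langle v,z_a^{\ell-1}\rangle .
$$

For part 3, take $v=4\sqrt2\,b\,G(e_0\otimes e_1)\,p_a$, which has norm $4\sqrt2\,b$. The covariance of $G(e_0\otimes e_1)$ with the logit $G(z_b^0\otimes z_{a'}^0)$ is $x_{a'}/4$. The derivative of $w_{ba}$ with respect to that logit is $w_{ba}(\delta_{aa'}-w_{ba'})$. Gaussian integration by parts gives

$$
\langle v,o_b\rangle=4b\,\mathbb E_G[G(e_0\otimes e_1)w_{ba}]
=b\,\mathbb E_G[w_{ba}(x_a-m_b)]=x_aF'_{ba}.
$$

Thus $0\oplus v$ reads $x_a\nu_bF'_{ba}$.

For part 4, let $t$ be $p_b$ padded with zeros, so that it follows the residual stream into $u^\ell$. It reads a gain at $b$ and zero at every other position.

Since $\phi$ is not a polynomial, it has infinitely many nonzero Hermite coefficients. Fix $J\ge k+2$ with $\alpha=\mathbb E\phi^{(J)}(\xi)\ne0$. Extend the readouts $v_1,\dots,v_j$ to a list of $J$ vectors by adding copies of $t$. Let $\Psi$ be the Wick product of $G'(v_1),\dots,G'(v_J)$. For every unit vector $u$, the standard Wick identities give

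$$
\mathbb E[\Psi\,\phi(G'(u))]=\alpha\prod_{i=1}^J\langle v_i,u\rangle,\qquad
\mathbb E\Psi^2=\sum_{\pi\in S_J}\prod_i\langle v_i,v_{\pi(i)}\rangle\le J!\prod_i\|v_i\|^2.
$$

Hence $0\oplus\Psi/(\kappa\alpha)$ reads $\prod_i\langle v_i,u_a^\ell\rangle$ from $z_a^\ell$ at every position $a$. At least one factor comes from $t$, so the product vanishes for $a\ne b$. At $b$, it is $\prod_if_i$ times a gain. ∎

**Lemma C.4.** Let $|S|\le k$, let $T\subseteq S\cup\star$ be nonempty, and put $h(T)=\max(b_0,\max T)$. For $1\le\ell\le D$, the function $\chi_{T\cap S}$ is tagged at $h(T)$ in $z^\ell$ at price $Cb_0^{|T|}c_\ell(T)$.

*Proof.* Write $b=h(T)$ and induct on $\ell$.

For $\ell=1$, fetch each token $x_a$ with $a\in T\cap S$ and $a<b$. If $b\in T\cap S$, keep $x_b$, which $2e_1$ reads from $z_b^0$. Then multiply. If $\max T\ge b_0$, there are at most $|T|-1$ fetches, and the price is at most $Cb^{|T|-1}=Cc_1(T)$. Otherwise $b=b_0$, and the price is at most $Cb_0^{|T|}$.

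For $\ell\ge2$, take an optimal partition $\mathcal P$ in (6). By induction, each $\chi_{U\cap S}$ with $U\in\mathcal P$ is tagged at $h(U)\in[b_0,b]$ in $z^{\ell-1}$. Keep those with $h(U)=b$, fetch the others, and multiply. If $\max T\ge b_0$, the part containing $\max T$ is kept, so there are at most $|\mathcal P|-1$ fetches, each costing $\max T$. If $\max T<b_0$, there are no fetches. In both cases the price is at most

$$
C(\max T)^{|\mathcal P|-1}\prod_{U\in\mathcal P}b_0^{|U|}c_{\ell-1}(U)=Cb_0^{|T|}c_\ell(T).\qquad∎
$$

*Proof of the upper bound in Theorem 2.* Apply Lemma C.4 with $T=S\cup\star$ and $\ell=D$, and divide the readout by the mean of its gain. This gives $r=\langle v,z_\star^D\rangle$ with

$$
\|r-\chi_S\|_2^2\le Cb_0^{-2/3},\qquad \|v\|\le Cb_0^{k+1}c_D(S\cup\star).
$$

Choose the constant $b_0$ so that the first term in Lemma C.1 contributes at most $\varepsilon/2$. The second term contributes at most $\varepsilon/2$ for all $N\ge Cc_D(S\cup\star)^2$. ∎

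*Proof of Theorem 4(2) for $k\ge2$.* The target $g_k$ is a signed sum of $2^k$ parities $\chi_S$ with $S\subseteq[2k]$ and $|S|=k$. For $D\ge2$, the partition $\{S,\{\star\}\}$ gives

$$
c_D(S\cup\star)\le(L+1)(2k)^{k-1}.
$$

Apply Theorem 2 to each parity with accuracy $2^{-k}\varepsilon$. The predictor is linear in the labels, so the triangle inequality bounds the expected squared error for $g_k$ by $2^k\varepsilon=\varepsilon\|g_k\|_2^2$ when $N\ge CL^2$. ∎

## Appendix D. A Level-One Target Learned from $O(L)$ Samples

Here we average the prefix means over all positions, which produces a linear function with non-constant coefficients. Let $\bar x_b=\frac1b\sum_{a\le b}x_a$, and in the first block let

$$
s_b=\langle2e_1,o_b\rangle=\mathbb E_Gm_b .
$$

**Lemma D.1.** There are numbers $\gamma_b\in[1/C,C]$ such that $\|s_b-\gamma_b\bar x_b\|_2\le C/b$.

*Proof.* By (10), $s_b$ is odd and symmetric in $x_1,\dots,x_b$. Its part of degree at most one therefore has the form $\gamma_b\bar x_b$.

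In the form (10), the numerator and denominator of $m_b$ are averages of $b$ terms, each depending on one token. Their first derivatives are $O(1/b)$ in every $L^p$, and their mixed second derivatives vanish. Thus $|\partial_{\{i,j\}}s_b|\le C/b^2$. By (9), the remaining part of $s_b$ has squared norm at most $\binom b2C/b^4$.

It remains to bound $\gamma_b=b\,\mathbb E_x\Delta_as_b$. The case $b=1$ is trivial. Otherwise, let $w^\pm$ be the weight of position $a$ when $x_a=\pm1$. Let $m'\in[-1,1]$ be the weighted mean of the other tokens, which in (10) does not depend on $x_a$. Then

$$
\Delta_am_b=\tfrac12(1-m')\,w^++\tfrac12(1+m')\,w^-,
$$

a convex combination of $w^+$ and $w^-$.

Up to a common shift, the logits are $\xi x_a/2+\log W_a$, where $\xi$ is standard normal and the $W_a$ are i.i.d. and independent of $\xi$. Both $w^\pm$ therefore lie between $e^{-|\xi|}W_a/\sum_{a'}W_{a'}$ and $e^{|\xi|}W_a/\sum_{a'}W_{a'}$. Taking expectations gives $\mathbb Ee^{-|\xi|}\le\gamma_b\le\mathbb Ee^{|\xi|}$. ∎

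*Proof of Theorem 4(2) for $k=1$.* Suppose a function $R$ takes values in $[1/C,C]$ and has variance at most $Cb^{-2/3}$. Then $\|R-\mathbb ER\|_4\le Cb^{-1/6}$. Since $\|\bar x_b\|_4\le Cb^{-1/2}$, Lemma D.1 and Hölder's inequality give

$$
\|Rs_b-(\mathbb ER)\gamma_b\bar x_b\|_2\le Cb^{-2/3}. \tag{12}
$$

A vector of constant norm reads $\kappa\nu_bs_b$ from $z_b^1$ at every position $b$. We carry it to the output in two ways. The first uses only residual connections. The second uses the attention of block 2, with the vector regarded as a constant random vector, and residual connections afterwards. The resulting readouts of $z_\star^D$ have constant norm and compute

$$
r_1=R\,s_\star,\qquad r_2=\frac1{L+1}\sum_{b=1}^{L+1}R_b\,s_b .
$$

Up to constants, $R$ is a product of normalizations at $\star$. Each $R_b$ is a product of $F_{\star b}$, the first-block normalization at $b$, and normalizations at $\star$. By Lemma C.2, (12) applies to $R$ at position $\star$ and to each $R_b$ at position $b$.

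Rescale $r_1$ by a constant, and average (12) over $b$ for $r_2$. Then $r_1$ and $r_2$ are within $CL^{-2/3}$, in $\|\cdot\|_2$, of $\bar x_\star$ and $\sum_{a\le L+1}t_ax_a$ respectively, where

$$
t_a=\frac1{L+1}\sum_{b=a}^{L+1}\frac{\rho_b}b,\qquad \rho_b\in[1/C,C].
$$

Let $\bar t$ be the mean of $t_1,\dots,t_L$. Since $\sum_at_a\le C$, we have $\bar t\le C/L$. Define

$$
g=\sum_{a\le L}(t_a-\bar t)\,x_a .
$$

Its coefficients sum to zero, so it has level one. For $a\le L/4$ and $a'\ge L/2$ we have $t_a-t_{a'}\ge1/(CL)$. There are $\Omega(L)$ disjoint such pairs, so $\|g\|_2^2\ge1/(CL)$.

Finally,

$$
g=\sum_{a\le L+1}t_ax_a-(L+1)\bar t\,\bar x_\star-(t_\star-\bar t)x_\star,
$$

and the last term is $O(1/L)$. Hence $g$ is within $CL^{-2/3}$ of $r_2-(L+1)\bar t\,r_1$, a readout of constant norm. After division by $\|g\|_2$, the approximation error is $O(L^{-1/6})$ and the readout norm is $O(\sqrt L)$. Lemma C.1 gives $N_\varepsilon(g)\le CL$. ∎
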